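# Counting Steps by Levels: A Short Proof of the Convergence Rate of Rescaled Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— Romero, Benosman, and Pappas showed that, under uniform smoothness and the Kurdyka-Łojasiewicz inequality, rescaled gradient descent converges at a rate governed by an energy integral. Their argument passes through a conjugacy identity, a descent lemma, and a comparison with a differential equation. In this paper, we prove their theorem in a few lines, directly from the definitions. We fix a level of the cost before optimizing over the step length. This bounds the energy integrand at every level that a step crosses, and a classical summation finishes the proof. The setting and the constants are unchanged, and strict concavity of the desingularizing function is relaxed to concavity. We also recover their other two theorems and show that the constant in the general rate is optimal.**

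## I. Introduction

The speed of a gradient method depends on two features of the cost function. Smoothness determines how much progress a gradient of a given size guarantees. Convexity, or a substitute for it, keeps the gradient from being small while the cost is still far from optimal. For gradient descent (GD), these features give the familiar $\mathcal O(1/k)$ rate on smooth convex functions and a linear rate on smooth strongly convex ones.

Romero, Benosman, and Pappas [1] describe the first feature by a modulus of smoothness $\sigma$, and the second by the desingularizing function $\varphi$ of a Kurdyka-Łojasiewicz (KŁ) inequality. Their main result [1, Theorem 3] is that *$\sigma$-rescaled gradient descent* ($\sigma$-RGD) on a Banach space satisfies

$$f(x_k)-f^\star\le E_{\sigma,\varphi}^{-1}\Big(E_{\sigma,\varphi}\big(f(x_0)-f^\star\big)+k\Big),\tag{1}$$

where $E_{\sigma,\varphi}(s)=\int_s^\infty \mathrm dr/\sigma^*(1/\varphi'(r))$. The right-hand side solves an ordinary differential equation (ODE), which suggests comparing the algorithm with a flow. We instead read (1) as a bound on the number of steps that fit between two levels of the cost.

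### Related Work

In [1], the authors treat GD by building two continuous-time interpolants of the optimality gaps, bounding the truncation error between them, and solving the ODE. They then indicate that the same steps give (1). This is the only proof of (1) in full generality that we know of. Earlier, [2] gave a short proof of linear convergence under the Polyak-Łojasiewicz (PŁ) inequality, and [3] analyzed rescalings of power type.

The closest argument to ours is that of Frankel, Garrigos, and Peypouquet [4, proof of Theorem 5]. They work in a Hilbert space with a primitive of $-(\varphi')^2$, which corresponds to quadratic $\sigma$. They derive a scalar recursion for the gaps, bound the integral over each step from below by a rectangle, and sum. The same device proves the variable drift theorem of Johannsen and of Mitavskiy, Rowe, and Cannings (see [5, Theorem 3]). Integral bounds of this kind also appear in the work of Karp, Upfal, and Wigderson [6] and, for feasibility problems, in [7]. Our final summation is this classical one, and we claim no novelty for it.

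Testing the minimizer of a model against a convenient trial point is also standard. The trial point that we use for the linear rate follows Nesterov [8].

### Contributions

- We give a self-contained proof of (1) that needs no ODE, conjugate calculus, or scalar recursion. Remark 1 compares it with the proof in [1] and with the shorter one obtained by combining [1] and [4].
- From the same starting inequality, we obtain the linear rate [1, Theorem 1] without conjugates or a PŁ inequality. The rate for GD [1, Theorem 2] follows as a special case of (1).
- We show that the coefficient of $k$ in the general rate cannot be increased.

## II. Problem Formulation

Let $(\mathcal X,\|\cdot\|)$ be a real Banach space with dual norm $\|g\|_*=\sup_{\|u\|=1}\langle g,u\rangle$. Let $f:\mathcal X\to\mathbb R$ be Gateaux differentiable, with gradient $\nabla f(x)\in\mathcal X^*$ and $f^\star:=\inf f>-\infty$.

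A function is of class $\mathcal K$ if it is defined on some interval $[0,\rho)$ with $0<\rho\le\infty$, vanishes at $0$, and is continuous and strictly increasing. By a *modulus* we mean a convex, differentiable class $\mathcal K$ function whose derivative vanishes at $0$. A modulus is set to $+\infty$ outside its domain. The following definitions are those of [1].

**Definition 1.** Given a modulus $\sigma$, the function $f$ is *$\sigma$-smooth* if, for all $x,y\in\mathcal X$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\sigma(\|y-x\|).$$

**Definition 2.** Given a modulus $\psi$, the function $f$ is *$\psi$-convex* if, for all $x,y\in\mathcal X$,

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\psi(\|y-x\|).$$

**Definition 3.** Let $\varphi$ be a class $\mathcal K$ function, continuously differentiable away from $0$, whose domain contains the range of $f-f^\star$. The function $f$ is *$\varphi$-KŁ* if

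$$\varphi'\big(f(x)-f^\star\big)\,\|\nabla f(x)\|_*\ge1\qquad\text{whenever } f(x)>f^\star.$$

The $\sigma$-RGD algorithm is

$$x_{j+1}=x_j-z_j,\qquad z_j\in\arg\max_{z\in\mathcal X}\big\{\langle\nabla f(x_j),z\rangle-\sigma(\|z\|)\big\}.\tag{2}$$

As in [1], the algorithm presupposes that a maximizer exists, and any maximizer may be chosen. We write

$$g_j:=\nabla f(x_j),\qquad\delta_j:=f(x_j)-f^\star,\qquad\Delta_j:=\delta_j-\delta_{j+1},$$

and we exclude the trivial case $\delta_0=0$.

**Problem 1.** Derive the rate (1) for the algorithm (2) directly from Definitions 1 and 3, for every modulus $\sigma$ and every concave $\varphi$.

## III. Preliminaries

This section only gives a precise meaning to the terms in (1). The conjugate of $\sigma$ is

$$\sigma^*(s):=\sup_{t\ge0}\{st-\sigma(t)\}.$$

It is nondecreasing, and it is positive for $s>0$ because $\sigma(t)=o(t)$ as $t\to0$. If $\varphi$ is concave and of class $\mathcal K$, then $\varphi'$ is positive and nonincreasing. With $1/\infty:=0$, the *energy*

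$$E_{\sigma,\varphi}(s):=\int_s^b\frac{\mathrm dr}{\sigma^*(1/\varphi'(r))},\qquad 0<s\in\operatorname{dom}\varphi,$$

therefore has a finite, nonnegative, monotone integrand.

The choice made in [1] is $b=\infty$, under the assumption that the integral converges. We allow this choice, as well as any positive $b\in\operatorname{dom}\varphi$ (cf. [1, footnote 1]). Changing $b$ adds a constant to the energy and does not affect (1).

For a nonincreasing function $E$, we set $E^{-1}(y):=\sup\{s>0:E(s)\ge y\}$, with $\sup\emptyset:=0$. This agrees with the ordinary inverse wherever the latter is defined.

## IV. Main Results

If $f$ is $\sigma$-smooth, then Definition 1 with $x=x_j$ and $y=x_{j+1}$ reads $\Delta_j\ge\langle g_j,z_j\rangle-\sigma(\|z_j\|)$. Since $z_j$ maximizes the right-hand side,

$$\Delta_j\ge\langle g_j,z\rangle-\sigma(\|z\|)\qquad\text{for every } z\in\mathcal X.\tag{3}$$

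The choice $z=0$ shows that the gaps $\delta_j$ are nonincreasing. The rates come from other choices of $z$.

### A. Linear Rate

We begin with the case in which a single trial step suffices. The general case does not depend on it.

**Theorem 1** ([1, Theorem 1])**.** *Let $f$ be $\sigma$-smooth and $\psi$-convex. Suppose that $c\ge1$ satisfies $\psi(cs)\ge c\,\sigma(s)$ for all $s\ge0$. Then $\sigma$-RGD satisfies $\delta_k\le(1-1/c)^k\delta_0$ for all $k\ge0$.*

*Proof.* For $y\in\mathcal X$, take $z=(x_j-y)/c$ in (3). The assumption on $c$ and Definition 2 give

$$c\,\Delta_j\ge\langle g_j,x_j-y\rangle-\psi(\|x_j-y\|)\ge f(x_j)-f(y).$$

The supremum over $y$ yields $c\,\Delta_j\ge\delta_j$, that is, $\delta_{j+1}\le(1-1/c)\delta_j$. ∎

### B. General Case

We now prove the main theorem. It is stated in [1] for strictly concave $\varphi$.

**Theorem 2** ([1, Theorem 3])**.** *Let $f$ be $\sigma$-smooth and $\varphi$-KŁ, with $\varphi$ concave. Then $\sigma$-RGD satisfies* (1) *for all $k\ge0$.*

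*Proof.* We may assume $\delta_k>0$. Fix a step $j<k$ and a level $r\in(0,\delta_j]$. By the KŁ inequality and concavity, $\|g_j\|_*\ge1/\varphi'(\delta_j)\ge1/\varphi'(r)$. The supremum of (3) over $\|z\|=t$ therefore gives $\Delta_j\ge t/\varphi'(r)-\sigma(t)$ for every $t\ge0$. In other words,

$$\Delta_j\ge\sigma^*\big(1/\varphi'(r)\big)>0.\tag{4}$$

The intervals $[\delta_{j+1},\delta_j]$ have lengths $\Delta_j$ and tile $[\delta_k,\delta_0]$, so

$$k=\sum_{j=0}^{k-1}\int_{\delta_{j+1}}^{\delta_j}\frac{\mathrm dr}{\Delta_j}\le\int_{\delta_k}^{\delta_0}\frac{\mathrm dr}{\sigma^*(1/\varphi'(r))}=E_{\sigma,\varphi}(\delta_k)-E_{\sigma,\varphi}(\delta_0).\tag{5}$$

By the definition of $E_{\sigma,\varphi}^{-1}$, this gives (1). ∎

**Remark 1.** The argument of [1] has six stages:

1. the identity $(\sigma\circ\|\cdot\|)^*=\sigma^*\circ\|\cdot\|_*$;
2. the descent lemma $\Delta_j\ge\sigma^*(\|g_j\|_*)$;
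3. a recursion $\delta_{j+1}\le\delta_j-\alpha(\delta_j)$ with $\alpha$ increasing;
4. the construction and comparison of two interpolants;
5. the solution of the ODE $\dot\delta=-\alpha(\delta)$;
6. a sum over the steps.

The shortest proof that we can assemble from the literature replaces stages 4 and 5 by the rectangle bound of [4], [5]. It keeps stages 1–3, because it optimizes over the step length first and must then pass, inside $\sigma^*$, from the gradient to the gap and from the gap to the level $r$.

Choosing $r$ first and optimizing last replaces stages 1–3 and the rectangle bound by the single inequality (4), in which $\sigma^*$ enters only through its definition. The saving over [1] is most of the argument. The saving over the assembled proof is more modest, since the final sum is common to both.

**Remark 2.** The proof does not use completeness of $\mathcal X$. Of the modulus, it uses only $\sigma(0)=0$ and $\sigma(t)=o(t)$ as $t\to0$. Theorem 2 thus holds in any normed space, and $\sigma$ need not be convex, monotone, or differentiable away from $0$.

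**Remark 3.** A finite upper limit $b$ is necessary whenever $f$ is unbounded above, and hence for every nonconstant convex $f$. Indeed, $f$ is continuous along lines, so each $r>0$ then equals $f(x)-f^\star$ for some $x$. For every $z$,

$$r\ge f(x)-f(x-z)\ge\langle\nabla f(x),z\rangle-\sigma(\|z\|).$$

As in (4), this gives $\sigma^*(1/\varphi'(r))\le r$, so the energy with $b=\infty$ diverges. The bound (5) is unaffected, since it involves only the levels that the algorithm crosses.

The next example shows that the short proof loses nothing in the constant.

**Example 1.** Let $f(x)=x^2/2$ on $\mathbb R$, with $\varphi(r)=\sqrt{2r}$ and $\sigma(t)=\cosh t-1\ge t^2/2$. The hypotheses of Theorem 2 hold, and (2) becomes $x_{j+1}=x_j-\operatorname{arsinh}x_j$. For $s\ge0$,

$$\sigma^*(s)=s\operatorname{arsinh}s-\sqrt{1+s^2}+1\ge s(\operatorname{arsinh}s-1).$$

Fix $k\ge1$ and let $x_0\to\infty$, so that $x_k/x_0\to1$. For large $x_0$, the substitution $r=s^2/2$ gives

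$$E_{\sigma,\varphi}(\delta_k)-E_{\sigma,\varphi}(\delta_0)=\int_{x_k}^{x_0}\frac{s\,\mathrm ds}{\sigma^*(s)}\le\frac{k\operatorname{arsinh}x_0}{\operatorname{arsinh}x_k-1}\longrightarrow k.$$

Hence the lower bound $k$ in (5) cannot be replaced by $\lambda k$ for any universal constant $\lambda>1$.

### C. Rates for Gradient Descent

GD is the case of a quadratic modulus. Let $E_\varphi(s):=\int_s^b\varphi'(r)^2\,\mathrm dr$, with $b$ as in Section III.

**Corollary 1** ([1, Theorem 2])**.** *Let $\mathcal X=\mathbb R^d$ with the Euclidean norm. Let $f$ be $L$-smooth and $\varphi$-KŁ, with $\varphi$ concave, and let $0<\eta\le1/L$. Then the iterates $x_{j+1}=x_j-\eta\nabla f(x_j)$ satisfy*

$$\delta_k\le E_\varphi^{-1}\Big(E_\varphi(\delta_0)+\frac{\eta k}{2}\Big)\qquad\text{for all } k\ge0.$$

*Proof.* Since $L\le1/\eta$, the function $f$ is $\sigma$-smooth with $\sigma(t)=t^2/(2\eta)$. For this modulus, the maximizer in (2) is $z_j=\eta g_j$, and $\sigma^*(s)=\eta s^2/2$ for $s\ge0$. Thus $E_{\sigma,\varphi}=(2/\eta)E_\varphi$, and Theorem 2 applies. ∎

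## V. Conclusion and Future Work

We proved the general rate of Romero, Benosman, and Pappas from one pointwise inequality and one sum. Smoothness, the choice of step, the KŁ inequality, and concavity each enter the estimate once. The same starting point gives their linear rate and their rate for GD, with the original constants.

Example 1 settles the best constant over all moduli, but not for a prescribed one. It would be interesting to determine the exact worst-case rate for a given pair $(\sigma,\varphi)$. Another question is whether counting by levels extends to accelerated methods, whose gaps need not decrease at every step.
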